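# Which Perturbations Rotate the Minimal Face of a Semidefinite Program?

Claude

*Autonomous unpublished manuscript*

We ask which linear perturbations of a semidefinite program (SDP) can move its minimal face through a continuum of faces, instead of making it jump. Write the perturbed constraints as $\mathcal A(X)-b+M(X)\theta=0$ with $\theta\in\mathbb R^N$. We prove a dichotomy. If the column space of $M(X)$ takes finitely many values on the positive semidefinite cone, then for every SDP the minimal face is locally constant outside a lower-dimensional set of parameters, and there it belongs to an explicit finite list. Otherwise there is an SDP, possibly with additional unperturbed variables and constraints, whose minimal face is constant on no open set near $\theta=0$. Independent perturbations of entries are of the first kind. As a consequence, for almost all feasible SDPs with any prescribed sparsity pattern, facial reduction only deletes rows and columns. When each parameter acts with rank one, we also give a necessary and sufficient condition for the minimal face to be invariant under all small perturbations. Given the face, it is checked by $O(N^3)$ boundedness tests for SDPs. For parameters of rank two, deciding invariance is coNP-hard.

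**Keywords:** Semidefinite programming, minimal face, facial reduction, structured perturbation, sparsity, genericity

Mathematics subject classification: 90C22, 90C31, 14P10

## 1. Introduction

### 1.1. Jumps and rotations of a minimal face

Let $A_0,\dots,A_m$ belong to the space $\mathbb S^n$ of symmetric matrices, let $b\in\mathbb R^m$, and put $\mathcal A(X)=(A_k\bullet X)_{k=1}^m$. We consider the pair

$$\sup_{y,Z}\Big\{b^Ty: A_0-\sum_{k=1}^m y_kA_k=Z,\ Z\in\mathbb S^n_+\Big\},\tag{P}$$

$$\inf_X\{A_0\bullet X:\mathcal A(X)=b,\ X\in\mathbb S^n_+\}.\tag{D}$$

The *minimal face* of (D) is the smallest face of $\mathbb S^n_+$ containing its feasible set. That of (P) is defined by the feasible matrices $Z$.

Sekiguchi and Waki [16] showed that the optimal value of an SDP without a Slater point can jump when the matrices $A_k$ are perturbed. Their continuity theorem [16, Theorem 3.9] allows the minimal face to move continuously. In all of their examples, however, the face either stays fixed or changes dimension.

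Their main example comes from $H_\infty$ state feedback. The variables of its dual are $(z_{ij})\in\mathbb S^6_+$ and $(s_{ij})\in\mathbb S^2_+$, which we regard as diagonal blocks of one matrix. With two entries of the fifth constraint perturbed, the constraints are

$$\begin{aligned}
&2z_{11}-2z_{21}-4z_{31}+2z_{41}+s_{11}=0,\\
&z_{11}+z_{21}+z_{31}-2z_{41}-z_{22}-2z_{32}+z_{42}+s_{21}=0,\\
&2z_{21}+2z_{32}-4z_{42}+s_{22}=0,\\
&z_{21}+2z_{31}-z_{41}=0,\\
&z_{22}+(2+\theta_1)z_{32}-(1+\theta_2)z_{42}=0,\\
&z_{33}+z_{44}+z_{55}+z_{66}=1.
\end{aligned}\tag{1}$$

The two coordinate axes correspond to the problems (P2) and (P3) of [16]. Table 1, which is verified in Appendix A, lists the minimal faces.

**Table 1: Minimal faces of (1), where $q=(\theta_1-2\theta_2)(2\theta_1-\theta_2)$**

| Parameters | The face is defined by the vanishing of |
|---|---|
| $q>0$, or $\theta=0$ | $z_{11},s_{11}$ |
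| $q<0$, or $\theta_1=2\theta_2\ne0$ | $z_{11},s_{11},z_{22},s_{22}$ |
| $\theta_2=2\theta_1\neq0$ | $z_{11},s_{11},s_{22}$ |

The feasible set varies with the ratio $\theta_1:\theta_2$, but the face only jumps. Moreover, each entry alone leaves the face invariant, whereas the two together do not.

Faces can also behave quite differently. The only solution $X\in\mathbb S^2_+$ of

$$X_{11}+tX_{12}=0,\qquad X_{12}+tX_{22}=0,\qquad X_{22}=1\tag{2}$$

is $(-t,1)^T(-t,1)$, so the minimal face of (2) *rotates* with $t$. We ask which perturbations are capable of this.

### 1.2. Contribution and literature

A *linear perturbation* with parameters $\theta\in\mathbb R^N$ is given by

$$A_k(\theta)=A_k+\sum_{j=1}^N\theta_jE_{jk},\qquad b_k(\theta)=b_k+\sum_{j=1}^N\theta_jd_{jk}\qquad(k=1,\dots,m).$$

Let $M(X)$ be the $m\times N$ matrix with entries $M(X)_{kj}=E_{jk}\bullet X-d_{jk}$. The perturbed problem is

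$$\inf_X\{A_0\bullet X:\mathcal A(X)-b+M(X)\theta=0,\ X\in\mathbb S^n_+\}.\tag{$D_\theta$}$$

We write $F_\theta$ for its minimal face, with $F_\theta=\emptyset$ if it is infeasible. The same perturbation *acts* on any SDP of order at least $n$ with at least $m$ constraints, by padding $E_{jk}$ and $d_{jk}$ with zeros.

The *rank* of the parameter $\theta_j$ is the dimension of the span of the pairs $(E_{jk},d_{jk})$, $k=1,\dots,m$. A parameter that changes only one constraint has rank at most one. The parameter in (2) has rank two.

Our first contribution is a complete answer to the question above, in terms of the family of subspaces

$$\mathcal W(M)=\{\operatorname{Im}M(X):X\in\mathbb S^n_+\}.$$

If $\mathcal W(M)$ is finite, then in every SDP the face $F_\theta$ is locally constant outside a set of dimension less than $N$ (Theorem 3.2). If it is infinite, the perturbation rotates the minimal face of some SDP on which it acts, throughout a neighborhood of $\theta=0$ (Theorem 3.6). In particular, a one-parameter perturbation can rotate a minimal face exactly when its rank is at least two.

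The second contribution concerns sparse data. For any sparsity pattern and almost all values of the allowed entries, the minimal faces of (P) and (D), when these are feasible, are defined by the vanishing of diagonal entries (Corollary 3.4).

The third contribution is an exact criterion for invariance of the minimal face under all small perturbations, for parameters of rank at most one (Theorem 4.2). This covers every pattern of independently perturbed entries, and so addresses the closing suggestion of [16] to look for combinatorial structure in such patterns. Rank two makes the problem coNP-hard (Theorem 4.4).

The closest work is [16, Section 4]. It gives sufficient conditions for invariance, for perturbations of any rank that satisfy a rank condition on the compressed coefficient matrices. Our criterion assumes no such condition. Perturbations of singular SDPs that leave $A_1,\dots,A_m$ fixed are studied in [4, 17], and [5] surveys facial reduction, which originates in [3]. The movement of *optimal* faces under changes of the objective, a different phenomenon, is studied in [8].

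Genericity theorems such as [1, 6] let all of the data vary, and then a feasible problem is almost surely strictly feasible. This fails for sparse data, where a constraint $aX_{11}=0$ persists. The preprocessing methods of [13, 18] can detect faces defined by vanishing diagonal entries. Corollary 3.4 shows that for generic sparse data the minimal face is always of this kind, although it does not say that those methods find it.

Several ideas are borrowed. Lemma 3.1 is a convex analogue of the theorems of Bertini and Sard. Separating exact data from independent parameters is the viewpoint of Murota's mixed matrices [10]. The elimination of $\theta$ in Section 4 goes back to Oettli and Prager [11], and Peña [12] and Lewis [7] use structured perturbations of this type to study the distance from a well-posed conic system to ill-posedness. Theorem 3.6 relies on Scheiderer's theorem on convex hulls of curves [15].

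Section 2 collects the tools. Section 3 proves the dichotomy and its corollaries, and Section 4 treats invariance.

## 2. Preliminaries on faces and semialgebraic sets

We write $\operatorname{ri}$ for the relative interior and $\operatorname{face}(S)$ for the smallest face of $\mathbb S^n_+$ containing $S$, with $\operatorname{face}(\emptyset)=\emptyset$. Every nonempty face has the form $Q\mathbb S^r_+Q^T$, where $Q$ has $r$ orthonormal columns. It is a *coordinate face* if these can be taken from the identity matrix.

The following facts are standard; see [14, Sections 6, 11 and 18].

**Lemma 2.1.**

- (F1) If $S\subseteq\mathbb S^n_+$ is convex, then $\operatorname{ri}S\subseteq\operatorname{ri}\operatorname{face}(S)$. Relative interiors of convex sets commute with linear maps.
- (F2) If a linear subspace $L$ misses the relative interior of a convex cone $C$, then some linear form vanishes on $L$ and is positive on $\operatorname{ri}C$.
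- (F3) A nonempty convex set covered by finitely many affine subspaces lies in one of them.

Call a subset of $\mathbb R^N$ *thin* if it lies in a semialgebraic set of dimension less than $N$. Thin sets have measure zero, and their closures and finite unions are thin.

**Lemma 2.2.**

- (S1) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. The boundary of a semialgebraic subset of $\mathbb R^N$ is thin [2, Sections 2.2 and 2.8].
- (S2) Every semialgebraic set is a finite union of images of open cubes under analytic semialgebraic maps [2, Proposition 2.9.10].
- (S3) The convex hull of a compact semialgebraic set of dimension at most one is the projection of a spectrahedron [15].

By adding slack variables and splitting free variables, the projection of a spectrahedron can be written as $\{L(Y):Y\in\mathbb S^p_+,\ \mathcal B(Y)=h\}$ with linear maps $L$ and $\mathcal B$.

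Facial reduction for a feasible problem (D) starts from $\mathbb S^n_+$. At the face $Q\mathbb S^r_+Q^T$ it takes a solution of

$$b^Ty=0,\qquad U=-Q^T\Big(\sum_ky_kA_k\Big)Q\in\mathbb S^r_+.\tag{3}$$

If $U\ne0$, it passes to the face $\{QYQ^T:Y\in\mathbb S^r_+,\ Y\bullet U=0\}$. We always choose $U$ of maximal rank. The range of $U$ is then unique, so the chain of faces is well defined. It reaches the minimal face in at most $n$ steps [5].

## 3. Main results

### 3.1. Relative interior points under generic perturbations

We state the key lemma abstractly, because it will be applied to (D), to (P) and to (3). Let $C\subseteq\mathbb R^d$ be convex and semialgebraic, and let $T:\mathbb R^d\to\mathbb R^l$ and $M:\mathbb R^d\to\mathbb R^{l\times N}$ be affine. For $\theta\in\mathbb R^N$ and a subspace $W\subseteq\mathbb R^l$, put

$$C(\theta)=\{z\in C:T(z)+M(z)\theta=0\},\qquad C_W=\{z\in C:\operatorname{Im}M(z)\subseteq W,\ T(z)\in W\}.$$

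Both sets are convex, and the second does not depend on $\theta$.

**Lemma 3.1.** *Suppose that $\mathcal W=\{\operatorname{Im}M(z):z\in C\}$ is finite. For every $\theta$ outside a thin set, either $C(\theta)$ is empty or there is $W\in\mathcal W$ such that*

$$C(\theta)\subseteq C_W\quad\text{and}\quad C(\theta)\cap\operatorname{ri}C_W\ne\emptyset.$$

*Proof.* The sets $\Theta_W=\{\theta:C(\theta)\cap\operatorname{ri}C_W\neq\emptyset\}$ are semialgebraic, so the union $\Xi$ of their boundaries is thin. Let $\theta\notin\Xi$ and $C(\theta)\ne\emptyset$.

The set $C(\theta)$ is covered by the finitely many affine subspaces $\{z:\operatorname{Im}M(z)\subseteq\operatorname{Im}M(z')\}$ with $z'\in C(\theta)$. By (F3) there is $z_0\in C(\theta)$ such that $W=\operatorname{Im}M(z_0)$ contains $\operatorname{Im}M(z)$ for all $z\in C(\theta)$. Since $T(z)=-M(z)\theta$ on $C(\theta)$, we obtain $C(\theta)\subseteq C_W$.

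Take $z_1\in\operatorname{ri}C_W$. The points $z_s=(1-s)z_0+sz_1$ lie in $\operatorname{ri}C_W$ for $0<s\le1$. The residual $\rho_s=T(z_s)+M(z_s)\theta$ belongs to $W$ and tends to zero as $s\to0$.

Choose a linear map $R:W\to\mathbb R^N$ such that $M(z_0)R$ is the identity of $W$. Then $M(z_s)R$ maps $W$ into $W$ and tends to the identity. For small $s>0$ define

$$\theta_s=\theta-R\,(M(z_s)R)^{-1}\rho_s.$$

We have $T(z_s)+M(z_s)\theta_s=0$, so $\theta_s\in\Theta_W$, and $\theta_s\to\theta$. Thus $\theta$ is in the closure of $\Theta_W$. It is not on the boundary, and hence $\theta\in\Theta_W$. □

### 3.2. Main results I: Perturbations under which the face only jumps

For a subspace $W\subseteq\mathbb R^m$ define

$$G_W=\operatorname{face}\{X\in\mathbb S^n_+:\operatorname{Im}M(X)\subseteq W,\ \mathcal A(X)-b\in W\}.$$

Padding with zeros does not change the cardinality of $\mathcal W(M)$. The next theorem therefore applies to every SDP on which the perturbation acts.

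**Theorem 3.2.** *Suppose that $\mathcal W(M)$ is finite. For any data $(\mathcal A,b)$ there is a closed thin set $\Xi\subset\mathbb R^N$ such that $F_\theta$ is locally constant on $\mathbb R^N\setminus\Xi$. For each $\theta\notin\Xi$, either $(D_\theta)$ is infeasible or $F_\theta=G_W$ for some $W\in\mathcal W(M)$.*

*Proof.* Apply Lemma 3.1 with $C=\mathbb S^n_+$ and $T(X)=\mathcal A(X)-b$. By (F1), outside a thin set $F_\theta$ is either empty or one of the faces $G_W$. For each of these finitely many values $G$, the set $\{\theta:F_\theta=G\}$ is semialgebraic. Add the boundaries of these sets to the thin set and take the closure. □

If every parameter has rank at most one, the perturbation can be written as

$$E_{jk}=w_{jk}E_j,\qquad d_{jk}=w_{jk}d_j,\qquad M(X)\theta=\sum_{j=1}^N\theta_jv_j(X)w_j,\tag{4}$$

where $w_j=(w_{jk})_k\in\mathbb R^m$ and $v_j(X)=E_j\bullet X-d_j$. A single parameter of this form appears in [16, Proposition 4.10].

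**Corollary 3.3.** *For a perturbation of the form (4), Theorem 3.2 holds with at most $2^N$ faces $G_W$. Moreover, outside a thin set, the whole facial reduction chain of a feasible problem $(D_\theta)$ belongs to a finite list that does not depend on $\theta$.*

*Proof.* Each $\operatorname{Im}M(X)$ is spanned by a subset of $w_1,\dots,w_N$, which gives the first assertion.

For the second, fix a face $Q\mathbb S^r_+Q^T$. The perturbed system (3), in the variable $z=(y,U)\in\mathbb R^m\times\mathbb S^r_+$, reads

$$\Big(U+Q^T\Big(\sum_ky_kA_k\Big)Q,\ b^Ty\Big)+\sum_j\theta_j(w_j^Ty)\,(Q^TE_jQ,\ d_j)=0.$$

Its column spaces are spanned by subsets of the $N$ vectors $(Q^TE_jQ,d_j)$. By Lemma 3.1 and (F1), the range of a solution $U$ of maximal rank takes finitely many values outside a thin set. Each face thus has finitely many possible successors, and the claim follows by induction over at most $n$ steps. □

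The faces $G_W$ have a simple meaning when individual entries of the $A_k$ are perturbed. Each perturbed constraint is either deleted, or kept together with the equations $X_{pq}=0$ for all of its perturbed positions $(p,q)$. In particular, perturbing entries of a single matrix produces at most two nonempty faces outside a thin set. This explains the first two rows of Table 1.

A *sparsity pattern* specifies which entries of the symmetric matrices $A_0,\dots,A_m$ and of $b$ may be nonzero.

**Corollary 3.4.** *Fix a sparsity pattern. For all values of the allowed entries outside a thin set, the following hold.*

1. *If (P) is feasible, its minimal face is a coordinate face.*
2. *If (D) is feasible, its minimal face and all faces of its facial reduction chain are coordinate faces.*

*Proof.* Take the unperturbed data to be zero and let $\theta$ list the allowed entries. Call a subspace of $\mathbb S^n$ a coordinate subspace if it is defined by the vanishing of some entries. Its intersection with $\mathbb S^n_+$ generates a coordinate face, because it contains the diagonal matrix with ones in all permitted diagonal positions.

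For (P), apply Lemma 3.1 to $z=(y,Z)\in\mathbb R^m\times\mathbb S^n_+$ and the equation

$$Z-A_0(\theta)+\sum_ky_kA_k(\theta)=0.$$

Here $T(z)=Z$. Each column of $M(z)$ is a symmetric matrix unit multiplied by $-1$ or by some $y_k$. Hence every $W\in\mathcal W$ is a coordinate subspace, and $C_W$ is defined by $Z\in W\cap\mathbb S^n_+$ and the vanishing of some $y_k$. By (F1), the minimal face of (P) is $\operatorname{face}(W\cap\mathbb S^n_+)$, which proves 1.

For (D), apply the same argument to (3) on each of the finitely many coordinate faces. Now $T(y,U)=(U,0)$, and each column of $M(y,U)$ is a multiple of some $y_k$ times a coordinate vector of $\mathbb S^r\times\mathbb R$. Outside a thin set, the range of a solution $U$ of maximal rank is therefore spanned by coordinate vectors. The successor of a coordinate face is then a coordinate face, and the chain starts at $\mathbb S^n_+$. □

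Suppose, for instance, that noise with a density is added to the nonzero entries of an arbitrary SDP. If the resulting problem (D) is feasible, then almost surely it becomes strictly feasible once its identically zero rows and columns are deleted.

*Remark 3.5.* The bound $2^N$ is attained by the constraints $X_{jj}+\theta_jX_{N+j,N+j}=0$, $j=1,\dots,N$. The thin set cannot be omitted: if the two occurrences of $t$ in (2) are made independent, the face still rotates along the diagonal.

Finiteness of $\mathcal W(M)$ is more general than (4). For

$$M(X)=\begin{pmatrix}X_{11}-X_{22}&-X_{12}\\X_{12}&X_{11}-X_{22}\end{pmatrix}$$

the only column spaces are $\{0\}$ and $\mathbb R^2$, although every nonzero direction has rank two.

### 3.3. Main results II: Every other perturbation rotates a face

**Theorem 3.6.** *Suppose that $\mathcal W(M)$ is infinite. Then there are an SDP on which the perturbation acts, with (P) strictly feasible, a neighborhood $\Omega$ of $0\in\mathbb R^N$, and a smooth function $\sigma:\Omega\to\mathbb R$ with nowhere vanishing gradient, such that:*

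1. *$(D_\theta)$ is feasible for every $\theta\in\Omega$;*
2. *$F_\theta\ne F_{\theta'}$ whenever $\theta,\theta'\in\Omega$ and $\sigma(\theta)\ne\sigma(\theta')$.*

*In particular, $F_\theta$ takes uncountably many values on every nonempty open subset of $\Omega$.*

We first find an arc along which the column space turns.

**Lemma 3.7.** *If $\mathcal W(M)$ is infinite, there are analytic semialgebraic maps $X(s)\in\mathbb S^n_+$ and $y(s)\in\mathbb R^m$, defined near $s=0$, such that $M_s=M(X(s))$ satisfies*

$$y(s)^TM_s=0,\qquad g(s):=\dot M_s^Ty(s)\ne0.$$

*Proof.* Apply (S2) to each of the sets $\{X\in\mathbb S^n_+:\operatorname{rank}M(X)=\rho\}$. On one of the resulting pieces $\operatorname{Im}M(X)$ is not constant. A suitable open segment in the corresponding cube gives an analytic semialgebraic arc $X(s)$ along which $M_s$ has constant rank and nonconstant image.

Let $\Pi(s)$ be the orthogonal projection onto $(\operatorname{Im}M_s)^\perp$. It is analytic and semialgebraic because the rank is constant. Suppose that $\Pi\dot M=0$ identically. Differentiating $\Pi M=0$ gives $\dot\Pi M=0$, and so $\dot\Pi(I-\Pi)=0$. By symmetry, $\dot\Pi=\Pi\dot\Pi\Pi$. Differentiating $\Pi^2=\Pi$ shows that $\Pi\dot\Pi\Pi=0$. Hence $\Pi$ is constant, a contradiction.

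Thus $y_0^T\Pi(s_0)\dot M_{s_0}\ne0$ for some $s_0$ and $y_0$. Shift $s_0$ to zero and put $y(s)=\Pi(s)y_0$. □

*Proof of Theorem 3.6.* Take the maps of Lemma 3.7. Since $\dot M_0\ne0$, we have $\dot X(0)\neq0$, so $X(s)$ is injective near zero.

*Step 1: a convex set.* Let

$$\vartheta(s,c)=c+\frac{s-g(s)^Tc}{\|g(s)\|^2}\,g(s)$$

be the orthogonal projection of $c\in\mathbb R^N$ onto the hyperplane $\{\theta:g(s)^T\theta=s\}$. For a small $\delta>0$, let $\mathcal C\subset\mathbb S^n_+\times\mathbb R^m$ be the convex hull of the points

$$\big(X(s),\,-M_s\vartheta(s,c)\big),\qquad |s|\le\delta,\quad c\in\{-\delta,\delta\}^N.\tag{5}$$

These points form finitely many compact semialgebraic arcs. Since $\vartheta$ is affine in $c$, the set $\mathcal C$ also contains the points (5) with $c\in[-\delta,\delta]^N$.

By the implicit function theorem, the equation $g(s)^T\theta=s$ defines a smooth function $s=\sigma(\theta)$ near zero, with $\sigma(0)=0$ and $\nabla\sigma(0)=g(0)\neq0$. Choose an open neighborhood $\Omega\subseteq[-\delta,\delta]^N$ of zero on which $|\sigma|\le\delta$ and $\nabla\sigma\ne0$. For $\theta\in\Omega$ and $t=\sigma(\theta)$ we have $\vartheta(t,\theta)=\theta$, and therefore

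$$(X(t),-M_t\theta)\in\mathcal C.\tag{6}$$

*Step 2: a supporting function.* With $\theta$ and $t$ as above, consider the affine function

$$\ell_\theta(X,r)=y(t)^T\big(r+M(X)\theta\big).$$

Its value at a point (5) is $y(t)^TM_s(\theta-\vartheta)$, where $\vartheta=\vartheta(s,c)$. Both $\theta$ and $\vartheta$ are $O(\delta)$. Taylor's formula and the equations $g(t)^T\theta=t$ and $g(s)^T\vartheta=s$ give

$$y(t)^TM_s=(s-t)g(t)^T+O\big((s-t)^2\big),$$

$$g(t)^T(\theta-\vartheta)=t-s+(g(s)-g(t))^T\vartheta=t-s+O(\delta|s-t|).$$

The constants do not depend on $\delta,\theta,s$ or $c$. The value is thus $-(s-t)^2(1+O(\delta))$. Fix $\delta$ so small that it is at most $-(s-t)^2/2$. Taking convex combinations, we conclude that

$$\ell_\theta\le0\ \text{ on }\mathcal C,\qquad\text{and equality forces }X=X(\sigma(\theta)).\tag{7}$$

*Step 3: the SDP.* By (S3) we can write

$$\mathcal C=\{(L_1(Y),L_2(Y)):Y\in\mathbb S^p_+,\ \mathcal B(Y)=h\}.$$

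Let the variable be $\widetilde X\in\mathbb S^{n+p}_+$, with diagonal blocks $X$ and $Y$, and impose

$$L_2(Y)+M(X)\theta=0,\qquad X=L_1(Y),\qquad\mathcal B(Y)=h.\tag{8}$$

This is the given perturbation acting on the SDP obtained at $\theta=0$. Taking $A_0=I$ makes (P) strictly feasible. By (6), the system (8) has a block diagonal solution for every $\theta\in\Omega$.

Regard $\ell_\theta$ as a function of $\widetilde X$ through $r=L_2(Y)$. It vanishes on the feasible set of $(D_\theta)$. By (7), every feasible matrix has leading block $X(\sigma(\theta))$.

Suppose that $F_\theta=F_{\theta'}$. Choose $\widetilde X\in\operatorname{ri}F_\theta$ feasible for $\theta$, and $\widetilde X'$ feasible for $\theta'$. For small $\epsilon>0$, the matrix $\widetilde X+\epsilon(\widetilde X-\widetilde X')$ is positive semidefinite and satisfies the last two equations of (8). Applying (7) to it gives $\ell_\theta(\widetilde X')\ge0$. Applying (7) to $\widetilde X'$ then gives $X(\sigma(\theta'))=X(\sigma(\theta))$. Injectivity yields $\sigma(\theta')=\sigma(\theta)$. □

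**Corollary 3.8.** *Let $N=1$. If the parameter has rank at most one, then in every SDP the face $F_t$ is empty or one of two fixed faces, for all but finitely many $t$. If it has rank at least two, it acts on an SDP whose minimal faces $F_t$ are nonempty and pairwise distinct for all $t$ near zero.*

*Proof.* The first case is Corollary 3.3. For the second, suppose that $\mathcal W(M)$ is finite. By (F3), the convex set $M(\mathbb S^n_+)$ lies in one line through the origin. As $\mathbb S^n_+$ has interior points, so does $M(\mathbb S^n)$, and the rank is at most one. Hence Theorem 3.6 applies in the second case, and $\sigma$ is injective near zero. □

## 4. Invariance of the minimal face

Theorem 3.2 does not decide whether the face jumps at $\theta=0$ itself. We now settle this for perturbations of the form (4).

The argument is the same for growth and for shrinkage of the face, so we first give it abstractly. Let $\Gamma$ be a convex cone containing zero, let $(u_j,v_j)$, $j=1,\dots,N$, be pairs of linear forms, and put

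$$\Gamma(\theta)=\{z\in\Gamma:u_j(z)=\theta_jv_j(z)\ \ (j=1,\dots,N)\}.$$

Call a nonempty set $J$ of indices *locked* in $\Gamma$ if every $v_j$ with $j\in J$ is bounded on

$$\{z\in\Gamma:|u_i(z)|\le1\ (i\in J)\}.\tag{9}$$

By homogeneity, this means that $\max_{J}|v_j|\le c\max_{J}|u_j|$ on $\Gamma$ for some constant $c$.

**Algorithm 1: Reduction by locked sets**

> **Input:** $\Gamma$ and the pairs $(u_j,v_j)$.
>
> $R\leftarrow\{1,\dots,N\}$ and $\Gamma^\circ\leftarrow\Gamma$.
>
> **while** some $J\subseteq R$ is locked in $\Gamma^\circ$ **do**
>
> &emsp; $\Gamma^\circ\leftarrow\{z\in\Gamma^\circ:u_j(z)=0\ (j\in J)\}$ and $R\leftarrow R\setminus J$.
>
> **return** $\Gamma^\circ$.

To search for a locked set, start with $J=R$ and repeatedly delete an index $j$ for which $v_j$ is unbounded on the set (9) of the current cone. No member of a locked subset of $R$ is ever deleted. The final set is therefore locked, or else it is empty and no locked set exists. The whole algorithm uses $O(N^3)$ boundedness tests.

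**Proposition 4.1.** *The output of Algorithm 1 has the following properties.*

1. *$\Gamma(\theta)\subseteq\Gamma^\circ$ for all sufficiently small $\theta$.*
2. *Every neighborhood of zero contains a $\theta$ with $\Gamma(\theta)\cap\operatorname{ri}\Gamma^\circ\neq\emptyset$.*

*Proof.* Suppose that $\Gamma(\theta)$ lies in the current cone and that $J$ is locked there with constant $c$. On $\Gamma(\theta)$ we have

$$\max_J|u_j|\le c\|\theta\|_\infty\max_J|u_j|.$$

So the $u_j$ with $j\in J$ vanish on $\Gamma(\theta)$ when $c\|\theta\|_\infty<1$. Induction proves 1.

At termination no subset of $R$ is locked. We can thus number its elements $1,\dots,p$ so that, for each $q$, the form $v_q$ is unbounded on

$$B_q=\{z\in\Gamma^\circ:|u_i(z)|\le1\ (q\le i\le p)\}.$$

Fix $\epsilon>0$ and $z^0\in\operatorname{ri}\Gamma^\circ$. Choose $z^p,z^{p-1},\dots,z^1$, in this order, so that

$$z^q\in B_q,\qquad |v_q(z^q)|>\frac{2p\,c_q}{\epsilon},\qquad\text{where }c_q=q+|u_q(z^0)|+\sum_{i>q}|u_q(z^i)|.$$

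For $\rho\in[0,1]^p$, the point $z=z^0+\sum_i\rho_iz^i$ lies in $\operatorname{ri}\Gamma^\circ$ and satisfies $|u_q(z)|\le c_q$ for all $q$.

Integrating first in $\rho_q$ shows that the set of $\rho$ with $|v_q(z)|\le c_q/\epsilon$ has volume at most $2c_q/(\epsilon|v_q(z^q)|)<1/p$. Some $\rho$ avoids all $p$ of these sets. For this $\rho$, put $\theta_q=u_q(z)/v_q(z)$ for $q\in R$, and $\theta_j=0$ for $j\notin R$. Then $\|\theta\|_\infty<\epsilon$ and $z\in\Gamma(\theta)$. □

Now let (D) be feasible with minimal face $F=Q\mathbb S^r_+Q^T$, and let the perturbation have the form (4). For $x=(X,\tau)$ put

$$Tx=\mathcal A(X)-\tau b,\qquad v_j(x)=E_j\bullet X-\tau d_j,\qquad T_\theta x=Tx+\sum_j\theta_jv_j(x)w_j,$$

and let $\widehat F=F\times\mathbb R_+$. We apply Algorithm 1 to two cones.

The first describes solutions. It is

$$\Gamma=\Big\{(x,u)\in(\mathbb S^n_+\times\mathbb R_+)\times\mathbb R^N:Tx+\sum_ju_jw_j=0\Big\},$$

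with the pairs $(u_j,v_j(x))$. Let $F^+$ be the face generated by the $X$-components of $\Gamma^\circ$.

The second describes reducing certificates. It is

$$\Lambda=\Big\{(y,\lambda)\in\mathbb R^m\times\mathbb R^N:y^TTx+\sum_j\lambda_jv_j(x)\ge0\ \text{ for all }x\in\widehat F\Big\},$$

with the pairs $(\lambda_j,w_j^Ty)$. Explicitly, its constraints are

$$Q^T\Big(\sum_ky_kA_k+\sum_j\lambda_jE_j\Big)Q\in\mathbb S^r_+,\qquad b^Ty+\sum_j\lambda_jd_j\le0.$$

With $\bar x=(QQ^T,1)\in\operatorname{ri}\widehat F$, define $\varphi(y,\lambda)=y^TT\bar x+\sum_j\lambda_jv_j(\bar x)$. This form is nonnegative on $\Lambda$.

**Theorem 4.2.** *Suppose that (D) is feasible with minimal face $F$ and that every parameter has rank at most one.*

1. *We have $F_\theta\subseteq F^+$ for all small $\theta$, and $F_\theta=F^+$ for some arbitrarily small $\theta$. In particular, arbitrarily small perturbations can make (D) strictly feasible if and only if $F^+=\mathbb S^n_+$.*
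2. *We have $F_\theta=F$ for all $\theta$ in a neighborhood of zero if and only if $F^+=F$ and $\varphi$ vanishes on $\Lambda^\circ$.*
3. *Given $F$, the condition in 2 is decided by $O(N^3)$ tests of whether a feasible SDP has a finite optimal value. If all data and perturbations are rational and diagonal, it is decided in polynomial time.*

*Proof.* A matrix $X$ is feasible for $(D_\theta)$ exactly when $((X,1),u)\in\Gamma(\theta)$ for some $u$. Proposition 4.1 therefore gives $F_\theta\subseteq F^+$ for small $\theta$.

The form $\tau$ is nonnegative on $\Gamma^\circ$, and it is positive somewhere on $\Gamma(0)\subseteq\Gamma^\circ$. Hence it is positive on $\operatorname{ri}\Gamma^\circ$. A point of $\Gamma(\theta)\cap\operatorname{ri}\Gamma^\circ$ thus yields a feasible matrix $X/\tau$, which lies in $\operatorname{ri}F^+$ by (F1). This proves 1.

By 1, the equality $F^+=F$ is necessary for invariance. Assume that it holds. For small $\theta$ we then have $F_\theta=F$ exactly when $\ker T_\theta$ meets $\operatorname{ri}\widehat F$. By (F2), this fails exactly when some form $y^TT_\theta$ is nonnegative on $\widehat F$ and positive at $\bar x$. Equivalently, $\varphi$ is positive somewhere on $\Lambda(\theta)$.

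If $\varphi$ vanishes on $\Lambda^\circ$, Proposition 4.1(1) excludes this for small $\theta$. Otherwise $\varphi>0$ on $\operatorname{ri}\Lambda^\circ$, and by Proposition 4.1(2) it occurs for arbitrarily small $\theta$. This proves 2.

Each test in Algorithm 1 amounts to two SDPs for which zero is feasible. The two final conditions say that $(I-QQ^T)\bullet X$ is bounded on $\Gamma^\circ$ and that $\varphi$ is bounded on $\Lambda^\circ$. For diagonal data, $F$ is a coordinate face that can be found by linear programming, and all of the tests are linear programs of polynomial size. □

*Example 4.3.* Take (1) at $\theta=0$ and perturb any set of entries of the fifth coefficient matrix independently. The first and fourth equations force $z_{11}=s_{11}=0$ on $\Gamma$, so $F^+=F$.

On $\widehat F$, the second and fifth equations add up to zero. This gives a point of $\Lambda$ with $\lambda=0$ and $w_j^Ty=1$ for all $j$. No set is locked, and $\Lambda^\circ=\Lambda$.

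By Theorem 4.2 and (F2), the face is invariant if and only if the corresponding entries of the variable vanish simultaneously at some feasible point of $\operatorname{ri}F$. This holds for $\{z_{32}\}$ and for $\{z_{42}\}$. It fails for $\{z_{32},z_{42}\}$, and for $\{z_{22}\}$, which is (P1) of [16]. The first two cases violate the rank condition of [16], so the sufficient conditions given there do not apply to them.

Finally, we show that the restriction on the rank matters.

**Theorem 4.4.** *It is coNP-hard to decide whether $F_\theta=F_0$ for all small $\theta$. This holds even for diagonal integer data, with $(D_\theta)$ feasible for all $\theta$ and each parameter appearing in at most two constraints.*

*Proof.* Let $H$ be the adjacency matrix of a graph with $N$ vertices and independence number $\alpha$. For an integer $k\ge2$, put $B=k(I+H)-\mathbf 1\mathbf 1^T$.

By the Motzkin–Straus theorem [9], the minimum of $x^TBx$ on the standard simplex is $k/\alpha-1$. Its value at a vertex is $k-1>0$. Hence $x^TBx$ has a zero on the simplex if and only if $\alpha\ge k$.

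Denote the diagonal entries of $X\in\mathbb S^{N+2}_+$ by $x_1,\dots,x_N,z,z'$, and impose

$$x_j-\theta_j(z-z')=0\quad(j=1,\dots,N),\qquad\sum_j\theta_j(Bx)_j=0.$$

The face $F_0$ is defined by $x=0$. The diagonal matrix with $x=0$ and $z=z'=1$ is feasible for every $\theta$. Therefore $F_\theta\ne F_0$ exactly when there is a feasible point with $x\ne0$.

Such a point satisfies $x\geq0$ and $x^TBx=(z-z')\theta^TBx=0$. Conversely, a zero $x$ on the simplex gives a feasible point for $\theta=\epsilon x$, with $z=1/\epsilon$ and $z'=0$, for every $\epsilon>0$. The face is thus invariant if and only if $\alpha<k$. □

## 5. Conclusions

Whether a linear perturbation can rotate a minimal face on an open set of parameters is determined by the perturbation alone: it can do so in some SDP exactly when $\mathcal W(M)$ is infinite. Independent changes of entries never do. This is why generic sparse SDPs have coordinate minimal faces. For parameters of rank at most one, Theorem 4.2 also decides whether the face jumps at the given data.

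Perturbations of the plant in a control problem usually have higher rank. For example, the perturbation of $a_{11}$ in [16, Example 4.8] has rank two. By Corollary 3.8, the invariance observed there depends on that particular SDP, and Theorem 4.4 makes an efficient criterion for all such perturbations unlikely. Two questions remain. One is whether Theorem 4.2 extends to every perturbation with finite $\mathcal W(M)$. The other is how small the SDP in Theorem 3.6 can be made.

## A. On the minimal faces in Table 1

The first equation of (1) plus twice the fourth gives $2z_{11}+s_{11}=0$. The first row of each block therefore vanishes. The second, third and fifth equations become

$$z_{22}=z_{42}-2z_{32},\qquad s_{22}=4z_{42}-2z_{32},\qquad\theta_1z_{32}=\theta_2z_{42}.$$

The first two give $z_{32}=(s_{22}-4z_{22})/6$ and $z_{42}=(s_{22}-z_{22})/3$. The third is then equivalent to

$$(\theta_1-2\theta_2)\,s_{22}=2(2\theta_1-\theta_2)\,z_{22}.\tag{10}$$

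Set $z_{33}=\dots=z_{66}=1/4$, and let all off-diagonal entries other than $z_{32}$, $z_{42}$ and their transposes be zero. If a nonnegative solution of (10) has $z_{22}>0$, a sufficiently small positive multiple of it makes the trailing $5\times5$ block of $(z_{ij})$ positive definite. Indeed, $z_{22}$ scales linearly, whereas $z_{32}^2+z_{42}^2$ scales quadratically. If $z_{22}=0$, positive semidefiniteness forces $z_{32}=z_{42}=0$ and hence $s_{22}=0$, and this choice is always feasible.

Equation (10) has a solution with $z_{22},s_{22}>0$ exactly when $q>0$ or $\theta=0$. When $\theta_2=2\theta_1\ne0$, it forces $s_{22}=0$ and leaves $z_{22}$ free. In the remaining cases it forces $z_{22}=0$. These are the three cases of Table 1.
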